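# A short proof of the optimal synthesis theorem for the Mayer problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frankowska (2005) characterized the optimal trajectories of the Mayer problem by a differential inclusion built from superdifferentials of the value function. We give a short elementary proof under the same assumptions. The dynamics are locally Lipschitz, with linear growth and closed convex velocity sets, and the cost is lower semicontinuous. Existence of supergradients is proved for differentiable dynamics and a cost superdifferentiable at the optimal end point. Neither viability theory nor the maximum principle is assumed. In the sufficient condition, which keeps its continuity requirement at the initial time, a uniform bound on supergradients along the trajectory is replaced by their mere existence.

**Keywords:** Mayer problem, value function, superdifferential, optimal feedback, sensitivity relation, Dini derivative.

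## 1. Introduction

This note concerns feedback descriptions of the solutions to the Mayer problem

$$\text{minimize } \varphi(x(T)) \text{ over the trajectories of (2) with } x(t_0)=x_0, \tag{1}$$

$$x'(t)=f(x(t),u(t)),\qquad u(t)\in U. \tag{2}$$

The infimum in (1), as a function of $(t_0,x_0)\in[0,T]\times\mathbf R^n$, is the value function $V$.

For smooth $V$, optimal feedbacks come from the Hamilton–Jacobi equation (Fleming and Rishel, 1975). For locally Lipschitz $V$, Frankowska (1989b) and Berkovitz (1989) built them from directional derivatives. Frankowska (2005) allowed $V$ to be discontinuous and used its superdifferential $\partial_+V$ to define

$$G(t,x)=\{v\in f(x,U)\mid p_t+\langle p_x,v\rangle=0\ \text{ for all }(p_t,p_x)\in\partial_+V(t,x)\},$$

$$\hat G(t,x)=\{v\in f(x,U)\mid p_t+\langle p_x,v\rangle=0\ \text{ for some }(p_t,p_x)\in\partial_+V(t,x)\}.$$

The main theorem of that paper (Theorems 4.1–4.3 there) is about the inclusion

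$$z'(t)\in G(t,z(t))\ \text{ a.e. in }[t_0,T],\qquad z(t_0)=x_0. \tag{3}$$

Under the standing assumptions of Section 2 below, it has three parts.

**(a)** If $f$ is differentiable in $x$, $z$ is optimal and $\partial_+\varphi(z(T))\ne\emptyset$, then $z$ solves (3) and

$$\sup_{t_0<t<T}\ \inf\{\|p_x\| \mid (p_t,p_x)\in\partial_+V(t,z(t))\}<\infty. \tag{4}$$

(The last hypothesis is misprinted there as $\partial_+\varphi(z(t))\neq0$.)

**(b)** A solution $z$ to (3) is optimal if it satisfies (4) and

$$\lim_{t\to t_0+}V(t,z(t))=V(t_0,x_0). \tag{5}$$

**(c)** If $f$ is differentiable in $x$, and $\varphi$ is continuous with nonempty superdifferentials everywhere, then all solutions to (3) are optimal.

Part (a) rests on a sensitivity relation between the adjoint state and $\partial_+V$. Such relations go back to Subbotina (1989), Zhou (1990) and Cannarsa and Frankowska (1991). Here the relation is needed at *every* time, not only almost everywhere. Frankowska (2005) first proves a maximum principle valid at every time, using the variations of reachable sets of Frankowska (1989a), and then computes contingent derivatives of $V$. Cannarsa, Frankowska and Scarinci (2015) obtain the relation at every interior time for a class of differential inclusions with locally Lipschitz cost, starting from a dual arc that already satisfies the maximum principle. For (b) and (c), the original proof combines the Hamilton–Jacobi inequality with the viability theorem to show that $V(\cdot,z(\cdot))$ is Lipschitz.

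We replace these steps by two direct arguments.

The first tests $V$ near $(t,z(t))$ with a single control: a constant maximizer of the Hamiltonian before time $t$, and the optimal control afterwards. This gives the sensitivity relation at every time, including the initial one, and the maximum principle becomes a consequence. Freezing the optimal control is an old idea (Barron and Jensen, 1986; Zhou, 1990), and comparison arcs with maximizing velocities appear in Cannarsa, Frankowska and Scarinci (2015). The point here is that joining the two controls at $t$ removes any need to know how $z$ behaves near $t$.

The second is a classical monotonicity criterion for real functions, proved below in a few lines. It makes the Lipschitz estimate unnecessary, and shows that (4) can be weakened in (b) to

$$\partial_+V(t,z(t))\neq\emptyset\quad\text{for all }t\in\,]t_0,T[. \tag{6}$$

For the systematic use of monotonicity along trajectories in dynamic programming, see Mirică (2004).

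Section 2 collects the tools and Section 3 constructs the supergradients. Section 4 proves (a), (b) and (c), together with the companion characterization by contingent solutions for $\hat G$ (Theorem 4.6 of Frankowska, 2005). We do not discuss the separate question of upper semicontinuity of the feedback.

## 2. Preliminaries

The following assumptions hold throughout. The set $U$ is a nonempty complete separable metric space, $\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous, and $f:\mathbf R^n\times U\to\mathbf R^n$ is continuous and satisfies

$$\begin{cases}
i)& f(\cdot,u)\text{ is Lipschitz on each ball, uniformly in }u\in U;\\
ii)& \|f(x,u)\|\le k(1+\|x\|)\text{ for some }k\text{ and all }x,u;\\
iii)& f(x,U)\text{ is closed and convex for every }x.
\end{cases}\tag{7}$$

We take $0\le t_0<T$. A *trajectory* is a solution to (2) with a measurable control. We use two textbook facts.

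- For each measurable control on $[0,T]$, exactly one solution on $[0,T]$ passes through a given point $(s,\xi)$. By Gronwall's lemma, for bounded $\xi$ these solutions are uniformly bounded and uniformly Lipschitz, and two of them with the same control satisfy $\sup\|y-z\|\le C\|y(t)-z(t)\|$ for any $t$.
- An absolutely continuous $z$ with $z'\in f(z,U)$ a.e. is a trajectory. This is Filippov's selection lemma (Aubin and Frankowska, 1990, Section 8.2). In particular, solutions to (3) are trajectories.

**Definition 2.1** *The superdifferential $\partial_+g(x)$ is the set of all $p$ such that*

$$g(y)\le g(x)+\langle p,y-x\rangle+o(\|y-x\|)$$

*as $y\to x$ in the set on which $g$ is defined. It is empty if $g(x)=+\infty$.*

**Definition 2.2** *For $z:[t_0,T]\to\mathbf R^n$ and $t<T$, the set $Dz(t)(1)$ consists of the cluster points of $(z(t+h)-z(t))/h$ as $h\to0+$. For a scalar function $\psi$ we put*

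$$D_+\psi(t)=\liminf_{h\to0+}\frac{\psi(t+h)-\psi(t)}{h}.$$

The Hamiltonian $H(x,p)=\max_{u\in U}\langle p,f(x,u)\rangle$ is continuous, and every trajectory satisfies

$$\langle p,z(b)-z(a)\rangle\le\int_a^bH(z(r),p)\,dr\qquad\text{for all }a<b,\ p\in\mathbf R^n. \tag{8}$$

Conversely, let a Lipschitz function $z$ satisfy (8). Dividing by $b-a$ and using the separation theorem, we get

$$\emptyset\ne Dz(t)(1)\subset f(z(t),U)\qquad\text{for all }t<T, \tag{9}$$

so $z$ is a trajectory. The next statement is standard.

**Proposition 2.1** *The function $V$ is lower semicontinuous, with values in $\mathbf R\cup\{+\infty\}$, and the infimum in (1) is attained.*

*Proof.* We have $V>-\infty$ because $\varphi$ is bounded below on bounded sets. Let $(t_i,x_i)\to(t,x)$. Choose trajectories $z_i$ on $[0,T]$ with $z_i(t_i)=x_i$ and $\varphi(z_i(T))\le V(t_i,x_i)+1/i$. Pass to a subsequence realizing $\liminf V(t_i,x_i)$ along which, by Ascoli's theorem, $z_i$ converges uniformly to a Lipschitz function $z$. Since (8) passes to the limit, $z$ is a trajectory through $(t,x)$, and

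$$V(t,x)\le\varphi(z(T))\le\liminf V(t_i,x_i).$$

A constant sequence $(t_i,x_i)$ gives attainment. ■

For a trajectory $z$ on $[t_0,T]$ we always write

$$\psi(t)=V(t,z(t)).$$

This function is lower semicontinuous. It is nondecreasing, because trajectories can be concatenated, and $\psi(T)=\varphi(z(T))$. Hence *$z$ is optimal if and only if $\psi$ is constant.* Since $z$ is Lipschitz, every $(p_t,p_x)\in\partial_+V(t,z(t))$ satisfies

$$\psi(t+h)-\psi(t)\le h\,p_t+\langle p_x,z(t+h)-z(t)\rangle+o(|h|). \tag{10}$$

The following criterion is of a classical type (see Saks, 1937). The perturbation in its proof is a form of the device used in Rudin (1987), Theorem 7.21.

**Lemma 2.1** *Let $\theta:[a,b]\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous and finite on $[a,b[$. If $D_+\theta<+\infty$ everywhere on $[a,b[$ and $D_+\theta\le0$ almost everywhere, then $\theta(b)\le\theta(a)$.*

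*Proof.* Let $N\subset[a,b[$ be the null set where $D_+\theta>0$. Take open sets $O_j\supset N$ of measure at most $2^{-j}$, and put

$$g(t)=\int_a^t\Big(1+\sum_{j\ge1}\mathbf 1_{O_j}(r)\Big)\,dr .$$

Then $g$ is continuous, $D_+g\ge1$ on $[a,b[$, and $D_+g=+\infty$ on $N$.

For $\varepsilon>0$, the function $\theta-\varepsilon g$ attains its minimum on $[a,b]$. At a minimum point $t<b$ we would have $D_+\theta(t)\ge\varepsilon D_+g(t)$. This forces first $t\in N$ and then $D_+\theta(t)=+\infty$, a contradiction. So the minimum is at $b$, and $\theta(b)-\varepsilon g(b)\le\theta(a)$. Let $\varepsilon\to0$. ■

## 3. Supergradients along optimal trajectories

**Theorem 3.1** *Let $f$ be differentiable in $x$. Let $z$ be optimal for (1), with control $\bar u$, and let $p_T\in\partial_+\varphi(z(T))$. Put $A(r)=\frac{\partial f}{\partial x}(z(r),\bar u(r))$ and let $p(\cdot)$ solve*

$$-p'=A(r)^\star p,\qquad p(T)=-p_T.$$

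*Then*

$$\big(H(z(t),p(t)),\,-p(t)\big)\in\partial_+V(t,z(t))\qquad\text{for every }t\in[t_0,T]. \tag{11}$$

*Proof.* The matrix $A$ is bounded by (7) and measurable as a limit of difference quotients, so $p(\cdot)$ is well defined. Fix $t$ and put $x=z(t)$. Choose $u_0\in U$ with $\langle p(t),f(x,u_0)\rangle=H(x,p(t))$, and define

$$u(r)=u_0\ \text{ for }r<t,\qquad u(r)=\bar u(r)\ \text{ for }r\ge t.$$

Let $(s,\xi)\in[0,T]\times\mathbf R^n$ tend to $(t,x)$, and put $\rho=|s-t|+\|\xi-x\|$. Let $y$ be the solution on the whole of $[0,T]$ to

$$y'=f(y,u(r)),\qquad y(s)=\xi.$$

Then $y-x=O(\rho)$ between $s$ and $t$, and therefore $y-z=O(\rho)$ uniformly on $[t,T]$.

Since $V(s,\xi)\le\varphi(y(T))$ and $V(t,x)=\varphi(z(T))$, the choice of $p_T$ gives

$$V(s,\xi)-V(t,x)\le-\langle p(T),y(T)-z(T)\rangle+o(\rho). \tag{12}$$

On $[t,T]$ the adjoint equation yields

$$\langle p,y-z\rangle'=\big\langle p,\ f(y,\bar u)-f(z,\bar u)-A(y-z)\big\rangle\quad\text{a.e.}$$

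The right-hand side is $O(\rho)$ uniformly, by (7), and $o(\rho)$ at each fixed time, by differentiability. By dominated convergence,

$$-\langle p(T),y(T)-z(T)\rangle=-\langle p(t),y(t)-x\rangle+o(\rho). \tag{13}$$

Finally,

$$\langle p(t),\xi-y(t)\rangle=\int_t^s\langle p(t),f(x,u(r))\rangle\,dr+O(\rho^2)\le(s-t)H(x,p(t))+O(\rho^2). \tag{14}$$

For $s\ge t$ this inequality is the definition of $H$. For $s<t$ the integral equals $(s-t)H(x,p(t))$, by the choice of $u_0$.

Combining (12), (13) and (14),

$$V(s,\xi)-V(t,x)\le(s-t)H(x,p(t))-\langle p(t),\xi-x\rangle+o(\rho),$$

which is (11). ■

**Corollary 3.1** *If $f$ is differentiable in $x$ and $\partial_+\varphi$ is nonempty everywhere, then $\partial_+V(t,x)\neq\emptyset$ for all $(t,x)\in[0,T[\,\times\mathbf R^n$.*

*Proof.* By Proposition 2.1 an optimal trajectory starts at $(t,x)$. Apply (11) at its initial time. ■

## 4. Optimal synthesis

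Each set $G(t,x)$ is convex and compact, possibly empty, because it is cut out of $f(x,U)$ by linear equations. Moreover, $G(t,x)\subset\hat G(t,x)$ whenever $\partial_+V(t,x)\neq\emptyset$. We begin with part (a).

**Theorem 4.1** *Every optimal trajectory $z$ solves (3) and satisfies (5). If, in addition, $f$ is differentiable in $x$ and $\partial_+\varphi(z(T))\ne\emptyset$, then (4) holds.*

*Proof.* The function $\psi$ is constant, which gives (5). Let $z$ be differentiable at $t\in\,]t_0,T[$ and let $(p_t,p_x)\in\partial_+V(t,z(t))$. By (10),

$$0\le h\,\big(p_t+\langle p_x,z'(t)\rangle\big)+o(|h|)$$

for $h$ of either sign. Hence $p_t+\langle p_x,z'(t)\rangle=0$, and $z$ solves (3). Under the additional hypotheses, (11) gives (4) with the bound $\max_t\|p(t)\|$. ■

Since (4) implies (6), the next theorem contains part (b).

**Theorem 4.2** *Let $z$ solve (3), or the same inclusion with $\hat G$ in place of $G$. If (5) and (6) hold, then $z$ is optimal.*

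*Proof.* By (6), in both cases $z'(t)\in\hat G(t,z(t))$ a.e. At such times (10) gives $D_+\psi(t)\le0$. At every $t\in\,]t_0,T[$, (6) and (10) show that $\psi(t)$ is finite and $D_+\psi(t)<+\infty$, because $z$ is Lipschitz.

By Lemma 2.1, $\psi(T)\le\psi(a)$ for all $a\in\,]t_0,T[$. Letting $a\to t_0+$ and using (5), we obtain $\varphi(z(T))\le V(t_0,x_0)$. ■

Part (c) now follows, together with its converse.

**Theorem 4.3** *Let $f$ be differentiable in $x$ and let $\partial_+\varphi$ be nonempty everywhere. Then the optimal trajectories of (1) are exactly the solutions to (3).*

*Proof.* Optimal trajectories solve (3) by Theorem 4.1. Conversely, let $z$ solve (3). Corollary 3.1 gives (6), and also a supergradient at $(t_0,x_0)$. So (10) holds at $t_0$, and since $\psi$ is nondecreasing, (5) follows. Theorem 4.2 applies. ■

The same tools give the characterization by contingent solutions, with $\varphi$ required to be superdifferentiable only at the end point.

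**Theorem 4.4** *Let $f$ be differentiable in $x$, and let $z$ be a trajectory with $z(t_0)=x_0$ and $\partial_+\varphi(z(T))\neq\emptyset$. Then $z$ is optimal if and only if (5) holds and*

$$Dz(t)(1)\cap\hat G(t,z(t))\ne\emptyset\qquad\text{for all }t\in\,]t_0,T[. \tag{15}$$

*Proof.* Condition (15) implies (6), and it implies $z'(t)\in\hat G(t,z(t))$ wherever $z'(t)$ exists in $]t_0,T[$. So sufficiency follows from Theorem 4.2.

Let $z$ be optimal. Theorem 4.1 gives (5) and (3). Inserting the supergradient (11) into (3), we obtain the maximum principle

$$\langle p(r),z'(r)\rangle=H(z(r),p(r))\quad\text{a.e.}$$

Since $p$ and $H(z,p)$ are continuous and $z'$ is bounded, integration gives, for every $t\in\,]t_0,T[$,

$$\langle p(t),z(t+h)-z(t)\rangle=h\,H(z(t),p(t))+o(h).$$

Thus $\langle p(t),v\rangle=H(z(t),p(t))$ for all $v\in Dz(t)(1)$. Together with (9) and (11), this proves (15). ■

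**Remark 4.1** Neither (5) nor (6) can be omitted from Theorem 4.2. Take $U=[-1,1]$ and $t_0=0$.

1) Let $f(x,u)=(u,0)$ on $\mathbf R^2$ and $\varphi(x)=x_1+|x_2|$. Then $V(t,x)=x_1+|x_2|+t-T$. On $\{x_2=0\}$ the superdifferential of $V$ is empty, so $G(t,x)=f(x,U)$ there. The trajectory $z\equiv0$ satisfies (5), and satisfies (3) at every time, but it is not optimal. This also shows that Theorem 4.4 of Frankowska (2005), on contingent solutions for $G$, must be read with (6) added.

2) Let $f(x,u)=u$ on $\mathbf R$, and let $\varphi$ equal $0$ on $]-\infty,0]$ and $1$ elsewhere. Along $z\equiv T$ we have $\partial_+V(t,z(t))=\{0\}$ for $0<t<T$, so (3) and (6) hold. However, $V(0,z(0))=0<1=\varphi(z(T))$.
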